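# A Tight Cube-Root Bound for Approximate Parallel Mean-Field Inference in Pairwise Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential mean-field inference converges on every discrete random field, but it changes one variable at a time. Parallel inference must in general be damped, and the known guarantees degrade with a Lipschitz constant that can be arbitrarily large.

We give a randomized parallel algorithm for pairwise fields whose guarantee does not involve this constant. Each round evaluates the mean-field messages once and then does exact linear algebra of polylogarithmic depth. Fix the number of labels and the accuracy, and start from marginals of size at least $N^{-O(1)}$ whose free energy is within $O(N)$ of the minimum. Then $\tilde O(N^{1/3})$ expected rounds solve the mean-field equations approximately at all but any fixed fraction of the $N$ variables, whatever the signs and sizes of the potentials. The corresponding sequential bound is $O(N)$ updates. If the average KL residual over all variables must be small, $\tilde O(N^{5/6})$ rounds suffice.

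We also prove that the exponent $1/3$ is optimal. At a small constant accuracy, any algorithm that accesses the pairwise potentials through matrix-vector products needs $\Omega(N^{1/3})$ of them, even for binary fields with a strongly convex free energy.

## 1. Introduction

Conditional Random Fields (CRFs) model labeling tasks such as semantic segmentation, often with an interaction between every pair of pixels. Mean-field inference suits these dense models because the messages to all variables can be computed together, by one matrix-vector product or one filtering pass [12].

It is less clear how to use all these messages at once. Updating a single variable never increases the free energy, but simultaneous updates can oscillate. Baqué, Bagautdinov, Fleuret and Fua [2] showed that damping in the natural parameters restores convergence for arbitrary potentials. Their step size is about $1/(1+L)$, where $L$ is a Lipschitz constant of the energy gradient. In a dense repulsive field $L$ can be of order $N$ even with bounded potentials, and it grows without limit as the repulsion hardens. The parallel method may then need more iterations than the sequential one needs single updates.

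This leaves open whether mean-field inference can be parallelized for all pairwise potentials, and by how much. We make three contributions. In the following summary, the accuracy and the number of labels are fixed, the initial marginals are at least $N^{-O(1)}$, and the initial free energy is within $O(N)$ of the minimum.

- We find an approximate fixed point of any pairwise field, with a small fraction of exceptional variables, in $\tilde O(N^{1/3})$ expected rounds (Theorem 1).
- We make the average residual small, with no exceptional variables, in $\tilde O(N^{5/6})$ expected rounds (Theorem 2).
- We show that, at a small enough accuracy, every randomized algorithm that sees the interactions only through message evaluations needs $\Omega(N^{1/3})$ of them (Theorem 3).

The upper bounds rest on the fact that a variable does not interact with itself. The interaction matrix therefore has zero trace under every rescaling of the variables. Either it has few large eigenvalues, and these can be treated implicitly, or it has enough negative curvature for one random parallel move to make substantial progress.

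Our results are theoretical. They concern fixed points rather than global optima, and rounds rather than total work. The lemmas are proved in the supplementary material that follows the references.

## 2. Background and Related Work

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\tilde O$ hides logarithmic factors.

### 2.1. Conditional Random Fields

A pairwise field on $N\ge2$ variables with $K\ge2$ labels is a distribution

$$P(x)\propto\exp\Big(-\sum_i h_i(x_i)-\sum_{i<j}J_{ij}(x_i,x_j)\Big).$$

We omit the dependence on the observations. We regard $h$ as a vector in $\mathbb R^{NK}$ and $J$ as a symmetric $NK\times NK$ matrix whose diagonal $K\times K$ blocks vanish.

### 2.2. Mean-Field Inference

Let $\mathcal M$ be the product of the $N$ probability simplices. For $q\in\mathcal M$, the expected energy and the free energy are

$$\mathcal E(q)=\langle h,q\rangle+\tfrac12\langle q,Jq\rangle,\qquad \mathcal F(q)=\mathcal E(q)+\sum_{i,l}q_{il}\log q_{il}.$$

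The mean-field equations are $q_i=T_i(q)$, where $T_i(q)_l\propto\exp(-\nabla\mathcal E(q)_{il})$. Replacing $q_i$ by $T_i(q)$ lowers $\mathcal F$ by exactly the *residual*

$$G_i(q)=\mathrm{KL}\big(q_i\,\|\,T_i(q)\big).$$

We call $q$ a **$(\delta,\varepsilon)$-fixed point** if $G_i(q)\le\delta$ for all but at most $\varepsilon N$ variables. By Pinsker's inequality, an undamped parallel update then moves the marginals by at most $\varepsilon+\sqrt{\delta/2}$ in average total variation. For a starting point $q^0$, we write $\Delta=\mathcal F(q^0)-\min\mathcal F$.

#### 2.2.1. Sweep Mean-Field Inference

Until a $(\delta,\varepsilon)$-fixed point is reached, updating a uniformly random variable lowers $\mathcal F$ by at least $\delta\varepsilon$ in expectation. The expected number of sequential updates is therefore at most

$$\Delta/(\delta\varepsilon).\tag{1}$$

Likewise, $\Delta/\delta$ expected updates give $\sum_iG_i\le\delta N$. Stronger rates are known under log-concavity [14].

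#### 2.2.2. Parallel Mean-Field Inference

A **round** consists of at most one product of $J$ with a vector, followed by a computation of polynomial size and polylogarithmic depth that does not access $J$. We assume exact real arithmetic, elementary functions and Gaussian sampling. Our algorithm only multiplies $J$ by points of $\mathcal M$ and by directions tangent to $\mathcal M$. Since $\nabla\mathcal E$ is affine, ordinary message evaluations provide these products.

**Damping.** The method of [2] moves the natural parameters a fraction $1/(1+d)$ of the way to their undamped values, with $d>L$. Lê-Huu and Alahari [15] analyze damping in the mean parameters as a Frank-Wolfe method. Their rate is $\sum_iG_i=O((1+L)\Delta/t)$ for the best of $t$ iterates.

**Restricted potentials.** No damping is needed for concave energies [13]. Contraction and stability conditions for coordinate ascent are studied in [3, 5, 18]. On sparse graphs, the variables of one color class can be updated together. We know of no earlier bound that is sublinear in $N$ for all pairwise fields with $\Delta=O(N)$.

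### 2.3. Accelerated Optimization

Cube-root rates occur in two lines of work from which we borrow. Liu et al. [17] extract the large eigenvalues of a Hessian and accelerate on the rest. For unconstrained convex quadratics of bounded nuclear norm, they obtain the exponent $1/3$ and a matching lower bound up to logarithms. Christiano et al. [8] approximate maximum flows by removing congested edges and charging each removal to an energy. Our problem is both nonconvex and constrained, and it comes with no spectral bound.

Interior-point scaling for nonconvex quadratic programs is used by Ye [19]. Momentum is combined with negative-curvature moves in [6, 11], and with averaging of the iterates in [16].

Our lower bound uses the Wishart conditioning method of Braverman et al. [4], which also appears in [7]. Sharp lower bounds for linear systems are known when the dimension is large compared with the condition number [10]. We need dimension $k$ and condition number $O(k^2)$, a regime that [4] treats up to logarithms. We include a short proof without that loss.

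## 3. Method

The goal of this section is to establish the following two results.

**Theorem 1.** *Consider any pairwise field. Let $\delta>0$, $\varepsilon\in[1/N,1]$ and $\Lambda\ge1$, and let all entries of $q^0\in\mathcal M$ be at least $e^{-\Lambda}$. A randomized algorithm, which needs neither $\Delta$ nor a bound on the potentials, returns a $(\delta,\varepsilon)$-fixed point $q$ with $\mathcal F(q)\le\mathcal F(q^0)+\delta N$. Its expected number of rounds is*

$$O\Big(K^{7/3}\Lambda\log^2(KN)\cdot\frac{N+\Delta/\delta}{\varepsilon N^{2/3}}\Big).$$

*Apart from the product with $J$, each round uses $\tilde O((KN)^{5/3})$ operations.*

**Theorem 2.** *For any pairwise field, and for $\delta$, $\Lambda$ and $q^0$ as above, a variant of the algorithm returns $q$ with $\sum_iG_i(q)\le\delta N$ and $\mathcal F(q)\le\mathcal F(q^0)+\delta N$. Its expected number of rounds is*

$$O\Big(K^{7/3}\Lambda\log^2(KN)\cdot\frac{N+\Delta/\delta}{N^{1/6}}\Big).$$

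When $\Delta\ge\delta N$, Theorem 1 divides the sequential bound (1) by $N^{2/3}$, up to logarithms and the factors in $K$ and $\Lambda$.

The condition on $q^0$ is mild. Suppose that the potentials are bounded by $W$ in absolute value. Mixing any starting point with the uniform one, with weight $\min\{1,\delta/(2WN)\}$, raises $\mathcal F$ by at most $\delta N$. We can then take $\Lambda=O(\log(2K+KWN/\delta))$.

### 3.1. A Local Model with Bounded Trace

For a parameter $\mu>0$, we add a logarithmic barrier to the free energy:

$$\Phi(q)=\mathcal E(q)+\sum_{i,l}\varphi(q_{il}),\qquad \varphi(x)=x\log x-\mu\log x.$$

The scale on which a marginal $x$ will be allowed to move is

$$w(x)=\sqrt{\mu/\varphi''(x)}=x\sqrt{\mu/(x+\mu)}.$$

Fix $q\in\mathcal M$ with positive entries, and let $l_i$ be a most likely label of variable $i$. We use the $n=(K-1)N$ coordinates $u_{il}$ with $l\ne l_i$. Define a linear map $D$ by

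$$(Du)_{il}=w(q_{il})u_{il}\quad(l\neq l_i),\qquad (Du)_{il_i}=-\sum_{l\ne l_i}w(q_{il})u_{il}.$$

Put $r=1/(30K)$, $\kappa=2K\mu r^2$ and $q(u)=q+rDu$. Our local model, on the box $\mathcal B=[-2,2]^n$, is

$$Q(u)=\langle g,u\rangle+\tfrac12\langle u,Hu\rangle,\qquad g=\frac r\kappa D^\top\nabla\Phi(q),\qquad H=I+\frac{D^\top JD}{2K\mu}.\tag{2}$$

A product with $H$ costs one product with $J$.

**Lemma 1.** *We have $\operatorname{tr}H=n$. Moreover, for every $u\in\mathcal B$:*

*(a) $q(u)$ lies in $\mathcal M$, has positive entries, and satisfies $\Phi(q(u))\le\Phi(q)+\kappa Q(u)$.*

*(b) If $|\partial_{il}Q(u)|\le1$ for all $l\ne l_i$, then $G_i(q(u))\le6K\mu$.*

Fix $\gamma=1/50$ and a number $b\in[1,n]$. We call $u\in\mathcal B$

- a **descent point** if $Q(u)\le-\gamma b$;
- a **balanced point** if $Q(u)\le b$ and $|\partial_jQ(u)|\le1$ for all but at most $b$ coordinates $j$.

The next two subsections find one or the other for any quadratic with $\operatorname{tr}H\le n$.

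### 3.2. Low-Rank Splitting

Set

$$\rho=n^{2/3},\qquad \ell=4\log(240n),\qquad \Gamma=(1+\ell)n.$$

**Lemma 2.** *Suppose that $\operatorname{tr}H\le n$. In $O(n^{1/3}\log^2n)$ rounds, with probability at least $1/2$, we can find either a descent point or a symmetric matrix $A$ of rank $O(n^{1/3}\log n)$, in factored form, such that*

$$\|H-A\|\le\rho\qquad\text{and}\qquad\|H\|\le2\Gamma.\tag{3}$$

Intuitively, we extract directions of curvature of order $\rho$ or more, one after another. If few exist, they define $A$. If many exist, we draw a Gaussian vector that avoids the positive ones and favors the negative ones. The trace bound forces its expected curvature to be very negative.

### 3.3. Momentum with Freezing

Assume (3). We simulate a particle with position $y$ and momentum $p$ that moves without friction in the potential $Q$. A coordinate is frozen once it moves too far or too fast.

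Let $S$ be the set of free coordinates, and let a subscript $S$ denote restriction to it. Start from $y=p=0$, with all coordinates free and a clock $t=0$. Put $\tau=(2\rho)^{-1/2}$. While $t<1$, perform either move 1 or move 2, and then move 3.

1. **Jump.** Run a test that either finds a unit vector $v$ supported on $S$ with $\langle v,Av\rangle\le-3\rho$, or certifies $A_S\succeq-4\rho I$. In the first case, choose the sign of $v$ so that $\langle\nabla Q(y),v\rangle\le0$, and set $y\leftarrow y+v$.

2. **Step.** In the second case, find a duration $\alpha\in(0,\tau]$ and a displacement $s$ supported on $S$ such that
$$p'=\frac{2s}{\alpha}-p,\qquad \nabla_SQ\Big(y+\frac s2\Big)=\frac{p-p'}{\alpha}+e,\qquad \|e\|_1\le\frac{\gamma}{5n}.\tag{4}$$
We require $\|s\|_\infty\le1$, and also $\|s\|_\infty\ge1/2$ if $\alpha<\tau$. Set $y\leftarrow y+s$, $p\leftarrow p'$ and $t\leftarrow t+\alpha$.

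3. **Freeze.** If $Q(y)\le-\gamma b$, return $y$. Otherwise, remove from $S$ every $j$ with $|y_j|\ge1$ or $|p_j|\ge1/(2\tau)$, and set its momentum to zero.

If the clock reaches $1$, we form the average

$$z=\frac1t\sum_{\text{steps}}\alpha\,\Big(y+\frac s2\Big),\tag{5}$$

where $y$ is the position before each step.

**Lemma 3.** *Given $A$ satisfying (3), this procedure, together with one initial and one final check, finds a descent point or a balanced point in $O(n^{1/3}\log^2n)$ rounds.*

Equation (4) is the implicit midpoint rule, which conserves the total energy when the potential is quadratic. Intuitively, if the particle never descends, it never gains much momentum. Its momentum is the time integral of the force, so the average force is small. Since the force is affine, this average is the force at $z$.

The exponent comes from three costs. The splitting extracts about $n/\rho$ directions, and the clock needs about $\sqrt\rho$ full steps. Each jump or shortened step dissipates energy $\Omega(\rho)$, so there are $O(n/\rho)$ of these. The three costs agree at $\rho=n^{2/3}$.

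### 3.4. The Complete Algorithm

A *phase* builds the model (2) at the current $q$ and applies Lemmas 2 and 3. One product verifies the result. An attempt is repeated if it exceeds its round budget, meets an undefined operation or fails verification. A phase therefore yields a descent point or a balanced point in $O(n^{1/3}\log^2n)$ expected rounds. The work per round is bounded in Section D.

**Proof of Theorem 1.** Take $\mu=\delta/(6K\Lambda)$ and $b=\varepsilon N$. If a phase yields a descent point $u$, replace $q$ by $q(u)$ and continue. Otherwise $u$ is balanced, and we return $q(u)$. By Lemma 1(b), this is a $(\delta,\varepsilon)$-fixed point.

We have $\Phi\ge\mathcal F$ and $\Phi(q^0)\le\mathcal F(q^0)+\delta N/6$. By Lemma 1(a), every phase but the last lowers $\Phi$ by at least

$$\kappa\gamma b=\Omega\big(\delta\varepsilon N/(K^2\Lambda)\big).$$

There are thus $O(K^2\Lambda(N+\Delta/\delta)/(\varepsilon N))$ phases, which gives the round bound. The last phase raises $\Phi$ by at most $\kappa b\le\delta N/6$, which gives the bound on $\mathcal F$. ∎

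**Proof of Theorem 2.** Run the same algorithm with $\delta'=\delta/2$ and $b=\sqrt N$. When a phase yields a balanced point $u$, put $q'=q(u)$, and stop if $\sum_iG_i(q')\le\delta N$.

Otherwise the exceptional variables, of which there are at most $b$, have total residual above $\delta'N$. One of them has $G_i(q')>\delta'b$. Replace $q'_i$ by $(q'_i+T_i(q'))/2$ and continue.

Since $\mathcal F$ is convex in $q_i$, this lowers $\mathcal F$ by at least $\delta'b/2$. It raises the barrier by at most $\mu K\log2\le\delta'/6$. Over the whole phase, $\Phi$ falls by at least

$$\delta'b/2-\delta'/6-\kappa b\ \ge\ \kappa\gamma b.$$

The previous counting argument now applies with $\varepsilon=N^{-1/2}$. ∎

## 4. Theoretical Evaluation

We compare our guarantee first with the baselines, and then with every algorithm based on message evaluations.

### 4.1. Baselines

The table gives bounds for reaching a $(\delta,\varepsilon)$-fixed point when $K,\delta,\varepsilon$ are constant, $\Delta=O(N)$ and $\Lambda=O(\log N)$.

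| Method | Pairwise potentials | Sequential stages |
|---|---|---|
| Sweep in random order | arbitrary | $O(N)$ single updates |
| Undamped parallel [13, 15] | concave energy | $O(1)$ rounds |
| Damped parallel [15] | arbitrary | $O(1+L)$ rounds |
| Theorem 1 | arbitrary | $\tilde O(N^{1/3})$ rounds |

The condition $\Delta=O(N)$ does not bound $L$. Let half of the variables be occupancy indicators, with a penalty $W\ge1$ for each occupied pair, and start them at probability $1/(WN)$. Let the other half be independent with a unit bias, and start them at $1/2$. Then $\Delta=O(N)$ and $L=\Theta(WN)$.

With the fixed damping $d>L$ of [2], the independent variables alone need $\Omega(WN)$ iterations to reach a small constant accuracy. Theorem 1 gives $\tilde O(N^{1/3}\log(WN))$ rounds.

### 4.2. Hard Instances

Call a field *benign* if it is binary, its pairwise potentials lie in $[-1,1]$, its free energy is strongly convex, and $\Delta\le N$ from the uniform starting point. We hide a linear system in a benign field, spreading each equation over many variables so that the exceptional ones cannot erase it.

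Let $k+1\ge8$ be a power of two, and let $N$ be a multiple of $2(k+1)^2$. There are $k$ four-wise independent uniform signs on a sample space of size $(k+1)^2$, by the BCH construction [1]. Listing each sample point equally often gives an $(N/2)\times k$ sign matrix $U_0$. The $N\times2k$ matrix $U=\sqrt2\operatorname{diag}(U_0,U_0)$ satisfies

$$U^\top U=NI,\qquad \frac1N\sum_i(Uy)_i^4\le6\|y\|^4\quad\text{for all }y.\tag{6}$$

Given a $k\times k$ matrix $0\preceq B\preceq aI$, a unit vector $c\in\mathbb R^k$ and $\beta>0$, set

$$M=\begin{pmatrix}aI&B-aI\\B-aI&aI\end{pmatrix},\qquad \bar c=\frac{\beta}{\sqrt2}\begin{pmatrix}c\\c\end{pmatrix},\qquad \nu=\frac{2ka}{N},$$

$$C=\frac1NUMU^\top-\nu I,\qquad f=U\bar c.$$

The diagonal of $C$ vanishes for every $B$. Our field has labels $\pm1$ and potentials $h_i(x)=-f_ix$ and $J_{ij}(x,x')=C_{ij}xx'$.

**Lemma 4.** *Let $\beta\le1/18$, $\nu\le\beta^2/2$ and $\delta,\varepsilon\le\beta^4/24$. Then this field is benign, and a product with $J$ costs two products with $B$. From any $(\delta,\varepsilon)$-fixed point we can compute, without further products, a vector $\hat x$ with $\|(I+B)\hat x-c\|\le28\beta$.*

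### 4.3. Lower Bound

**Lemma 5.** *There are absolute constants $\omega\in(0,1)$ and $C_1$ such that the following holds for large $k$. Suppose that a randomized algorithm, for every $k\times k$ matrix $0\preceq B\preceq C_1k^2I$ and every unit vector $c$, finds $\hat x$ with $\|(I+B)\hat x-c\|\le\omega$ with probability at least $2/3$. If it accesses $B$ only through products, it makes more than $k/25$ of them in the worst case.*

**Theorem 3.** *There are absolute constants $\delta_0,\varepsilon_0>0$ with the following property. Consider a randomized algorithm that knows $h$, accesses $J$ through products with arbitrary vectors, and has unlimited computing power. If it finds a $(\delta_0,\varepsilon_0)$-fixed point of every benign field on $N$ variables with probability at least $2/3$, then it makes $\Omega(N^{1/3})$ products in the worst case.*

**Proof.** Set $\beta=\omega/28$, $\delta_0=\beta^4/24$ and $\varepsilon_0=\beta^4/48$. Let $k$ be the largest integer such that $k+1$ is a power of two and $8C_1k^3\le\beta^2N$. Then $k=\Theta(N^{1/3})$.

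For large $N$, there is a multiple $N'\in[N/2,N]$ of $2(k+1)^2$. Build the field of Section 4.2 on $N'$ variables with $a=C_1k^2$, so that $\nu\le\beta^2/2$. Give the other variables zero potentials.

A $(\delta_0,\varepsilon_0)$-fixed point of the whole field restricts to a $(\delta_0,2\varepsilon_0)$-fixed point on the $N'$ variables. By Lemma 4, it solves the problem of Lemma 5. Hence more than $k/50$ products with $J$ are needed. ∎

By Markov's inequality, the same order bounds the expected number of products of an algorithm that is always correct. On benign fields with the uniform start, Theorem 1 uses $O(N^{1/3}\log^2N)$ expected rounds. It is thus optimal up to a factor $O(\log^2N)$.

## 5. Discussion and Future Work

In the regime of Section 4.1, and at a small constant accuracy, approximate mean-field inference in pairwise fields takes $N^{1/3}$ rounds in the worst case, up to logarithms. Allowing nonconvexity and arbitrarily strong repulsion does not change the exponent from that of bounded, strongly convex fields.

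The result has limits. A round costs at least as much work as a sweep, so we reduce depth rather than work. We have not optimized the constants, analyzed finite precision or run experiments. The lower bound counts products, so it does not exclude a smaller depth when many products are performed simultaneously.

For the criterion of Theorem 2, our bounds place the exponent between $1/3$ and $5/6$. The lower bound applies because $\sum_iG_i\le\delta_0\varepsilon_0N$ implies a $(\delta_0,\varepsilon_0)$-fixed point. Closing this gap is one direction for future work. Another is higher-order potentials, for which the Hessian of the energy still has zero trace but the force is no longer affine.

## Supplementary Material

### A. Proof of Lemma 1

Each column of $D$ is supported on the labels of one variable, and the diagonal blocks of $J$ vanish. Hence $D^\top JD$ has zero diagonal, and $\operatorname{tr}H=n$.

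**(a)** Write $w_{il}=w(q_{il})$ and $q'=q(u)$. The function $w$ is increasing and $w(x)\le x$. For every label, including $l_i$, we therefore have

$$|q'_{il}-q_{il}|\le2rKw_{il}=w_{il}/15\le q_{il}/15.\tag{7}$$

Each block of $Du$ sums to zero, so $q'$ lies in $\mathcal M$ and is positive.

Between $q_{il}$ and $q'_{il}$, the function $\varphi''(x)=1/x+\mu/x^2$ stays within a factor $2$ of $\varphi''(q_{il})=\mu/w_{il}^2$. The first-order Taylor remainder of $\sum\varphi$ is thus at most

$$\mu r^2\sum_{i,l}\frac{(Du)_{il}^2}{w_{il}^2}\le\mu r^2\sum_i\big(\|u_i\|^2+\|u_i\|_1^2\big)\le K\mu r^2\|u\|^2=\frac\kappa2\|u\|^2.$$

Adding the exact quadratic expansion of $\mathcal E$ proves (a).

**(b)** Put $\lambda_l=\nabla\mathcal E(q')_{il}+\varphi'(q_{il})$. Differentiating (2) gives

$$\kappa\,\partial_{il}Q(u)=\kappa u_{il}+rw_{il}(\lambda_l-\lambda_{l_i}).$$

The hypothesis implies $|\lambda_l-\lambda_{l_i}|\le3\kappa/(rw_{il})=\mu/(5w_{il})$ for all $l$. By (7), we also have $|\varphi'(q'_{il})-\varphi'(q_{il})|\le2\mu/(15w_{il})$. Writing $x_l=q'_{il}$, we obtain

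$$\nabla\mathcal E(q')_{il}+\varphi'(x_l)=\lambda_{l_i}+e_l,\qquad |e_l|\le\frac{\mu}{3w_{il}}\le\sqrt{\mu\varphi''(x_l)}=\frac{\sqrt{\mu^2+\mu x_l}}{x_l}.$$

Since $\varphi'(x)=1+\log x-\mu/x$, this says that $T_i(q')_l\propto x_l\exp(-a_l)$ with $a_l=\mu/x_l+e_l$. The inequality $\sqrt{\mu^2+\mu x}\le\mu+x/2$ gives $a_l\ge-1/2$. On that range, $a+\exp(-a)-1\le\min\{|a|,a^2\}$. Using $\log y\le y-1$, we get

$$G_i(q')=\sum_lx_la_l+\log\sum_lx_l\exp(-a_l)\le\sum_lx_l\min\{|a_l|,a_l^2\}.$$

Finally, $x_l|a_l|\le(1+\sqrt2)\max\{\mu,\sqrt{\mu x_l}\}$. If $x_l\le\mu$, this gives $x_l|a_l|\le3\mu$. Otherwise it gives $x_la_l^2\le6\mu$. Summing over the labels proves (b). ∎

### B. Proof of Lemma 2

**Extraction.** Maintain orthonormal vectors $v_1,\dots,v_k$, starting with none. Let $P$ project onto their orthogonal complement, and put $R=PHP$. If $R=0$, which one Gaussian product detects almost surely, return $A=H-R$.

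Otherwise, $O(\log n)$ power iterations from a Gaussian start give a unit vector $x$ in the range of $P$ with $\|Rx\|\ge\|R\|/2$, except with probability $1/(20n)$. There are at most $n$ such calls, and we assume that they all succeed.

If $\|Rx\|\le\rho/2$, return $A=H-R$. Otherwise put $x'=Rx/\|Rx\|$ and $x_\pm=x\pm x'$. Then

$$\langle x_+,Rx_+\rangle-\langle x_-,Rx_-\rangle=4\|Rx\|=\|Rx\|\big(\|x_+\|^2+\|x_-\|^2\big).$$

So one of $x_\pm$ normalizes to a unit vector $v$ in the range of $P$ with $|\langle v,Hv\rangle|\ge\|Rx\|>\rho/2$. Append it to the list. If

$$\sum_j|\langle v_j,Hv_j\rangle|\ge\Gamma,\tag{8}$$

go to the sampling stage, and otherwise repeat. The list never has more than $2\Gamma/\rho+1=O(n^{1/3}\log n)$ vectors, which gives the round bound.

A returned matrix $A=H-PHP$ has rank at most $2k$ and is determined by the vectors $v_j$ and $Hv_j$. It satisfies $\|H-A\|\le\rho$. If $k=0$, then $\|H\|\le\rho$. If $k\ge1$, then $\|H\|\le2|\langle v_1,Hv_1\rangle|<2\Gamma$. This proves (3).

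**Sampling.** Suppose that (8) holds. Draw a centered Gaussian vector $\xi$ with covariance

$$\Sigma=I-\sum_j\operatorname{sign}\big(\langle v_j,Hv_j\rangle\big)\,v_jv_j^\top.$$

We have $0\preceq\Sigma\preceq2I$ and $\mathbb E\langle\xi,H\xi\rangle\le\operatorname{tr}H-\Gamma\le-\ell n$.

The centered variable $X=\langle\xi,H\xi\rangle-\mathbb E\langle\xi,H\xi\rangle$ has the form $\sum_j\lambda_j(\zeta_j^2-1)$, with independent standard Gaussians $\zeta_j$. Hence

$$\mathbb EX^4=48\sum_j\lambda_j^4+12\Big(\sum_j\lambda_j^2\Big)^2\le15(\mathbb EX^2)^2.$$

Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/15$. Since $X$ is centered, Cauchy–Schwarz gives $(\mathbb E|X|/2)^2\le\mathbb EX^2\cdot\Pr[X\le0]$. Thus $\Pr[X\le0]\ge1/60$. Also,

$$\Pr\big[\|\xi\|_\infty^2>\ell\big]\le2n\exp(-\ell/4)=1/120.$$

With probability at least $1/120$, one of the points $\pm\xi/\sqrt\ell$ therefore lies in $\mathcal B$ and has $Q\le-n/2$. It is a descent point. Two hundred independent trials all fail with probability below $1/5$, so the total failure probability is below $1/2$. ∎

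### C. Proof of Lemma 3

**Initial check.** If $\|g\|\ge2\Gamma$, then $Q(-g/\|g\|)\le-\Gamma$ and we have a descent point. We may therefore assume that $\|\nabla Q\|\le n^{O(1)}$ on $\mathcal B$.

At the start of every iteration, the free coordinates satisfy $|y_j|<1$ and $|p_j|<1/(2\tau)$. Jumps and steps change them by at most $1$, and frozen coordinates never move. So $y$ stays in $\mathcal B$.

**Implementing the test.** We have $\|A_S\|\le3\Gamma$. Compute $X=(I-A_S/(3\Gamma))^m$ by repeated squaring, where $m=n^{O(1)}$ is a large enough power of two. Look for a nonzero column $x$ of $X$ with $\langle x,A_Sx\rangle\le-3\rho\|x\|^2$.

Such a column exists whenever $\lambda_{\min}(A_S)<-4\rho$. Indeed, $\operatorname{tr}(XA_SX)/\operatorname{tr}(X^2)$ is a weighted average of the eigenvalues of $A_S$. Those above $-3.5\rho$ have total weight at most $n(1-\rho/(14\Gamma))^{2m}$, so the average is at most $-3\rho$ for our choice of $m$. The same ratio is also a weighted average of the Rayleigh quotients of the columns.

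**Implementing a step.** Put $R=H-A$. With $e=0$, equation (4) reads

$$\Big(I+\frac{\alpha^2}4H_S\Big)s=d_\alpha,\qquad d_\alpha=\alpha p-\frac{\alpha^2}2\nabla_SQ(y).$$

For $\alpha\le\tau$, we have $I+\alpha^2A_S/4\succeq I/2$ and $\|\alpha^2R_S/4\|\le1/8$. The iteration

$$s^{i+1}=\Big(I+\frac{\alpha^2}4A_S\Big)^{-1}\Big(d_\alpha-\frac{\alpha^2}4R_Ss^i\Big),\qquad s^0=0,$$

therefore contracts by a factor $1/4$. The error of $s^{i+1}$ in (4) is $e=R_S(s^{i+1}-s^i)/2$. Since $\|d_\alpha\|\le n^{O(1)}$, after $O(\log n)$ products we have a vector $\hat s(\alpha)$ that satisfies (4) and is within $1/10$ of the exact solution $s(\alpha)$.

If $\|\hat s(\tau)\|_\infty\le1$, take $\alpha=\tau$. Otherwise bisect $[0,\tau]$, with $\hat s(0)=0$, keeping endpoints $\alpha_-<\alpha_+$ such that

$$\|\hat s(\alpha_-)\|_\infty\le1<\|\hat s(\alpha_+)\|_\infty.$$

Because $I+\alpha^2H_S/4\succeq3I/8$, differentiating the linear system shows that $s(\alpha)$ is $n^{O(1)}$-Lipschitz on $[0,\tau]$. After $O(\log n)$ halvings, $\|s(\alpha_+)-s(\alpha_-)\|\le1/10$. Then $\|\hat s(\alpha_-)\|_\infty\ge7/10$, and we take $\alpha=\alpha_-$. An iteration thus costs $O(\log^2n)$ rounds.

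**Energy.** Consider the total energy $Q(y)+\|p\|^2/2$, which starts at zero. In a step, $s=\alpha(p+p')/2$, so

$$Q(y+s)-Q(y)=\Big\langle s,\nabla Q\Big(y+\frac s2\Big)\Big\rangle=\frac{\|p\|^2-\|p'\|^2}2+\langle s,e\rangle.$$

A step therefore raises the total energy by at most $\gamma/(5n)$. A jump has $\langle v,Hv\rangle\le-2\rho$ and lowers it by at least $\rho$.

Freezing never raises it. Call a coordinate *fast* if it is frozen with $|p_j|\ge1/(2\tau)$. Each fast coordinate removes energy at least $1/(8\tau^2)=\rho/4$.

During the first $5n$ iterations, the accumulated error is at most $\gamma\le\gamma b$. In any of these iterations that does not return, $Q(y)>-\gamma b$. Hence, both before and after freezing,

$$\tfrac12\|p\|^2+\rho\cdot\#\text{jumps}+\tfrac\rho4\cdot\#\text{fast}\le2\gamma b.\tag{9}$$

**Number of iterations.** A step with $\alpha<\tau$ has a free coordinate with $|s_j|\ge1/2$. For this coordinate, $|p'_j|\ge1/\alpha-|p_j|>1/(2\tau)$, so it becomes fast. By (9), jumps and shortened steps together number at most $8\gamma b/\rho$, apart from a possible returning iteration.

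There are at most $\lceil1/\tau\rceil$ full steps. The total is at most $2n^{1/3}+2<5n$, so (9) applies throughout. This gives the round bound.

**The gradient at $z$.** Suppose that the clock stops, necessarily at some $t\in[1,2]$. If $j$ is still free, then only steps have changed $p_j$. Since $\nabla Q$ is affine, (4) and (5) give

$$t\,\partial_jQ(z)=-p_j+\sum_{\text{steps}}\alpha e_j.$$

So $|\partial_jQ(z)|\le1$ for every free coordinate with $|p_j|\le1/2$. The remaining coordinates are of three kinds.

- By (9), at most $4\|p\|^2\le16\gamma b$ free coordinates have $|p_j|>1/2$.
- By (9), at most $8\gamma b$ coordinates are fast.
- Every other frozen coordinate has $|y_j|\ge1$ at the end. Each step has $\|s\|\le2\alpha\sqrt{\gamma b}$, each jump has length $1$, and $b/\rho\le\sqrt b$. Thus $\|y\|\le4\sqrt{\gamma b}+2\gamma b/\rho\le5\sqrt{\gamma b}$, and there are at most $25\gamma b$ such coordinates.

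In total there are at most $49\gamma b<b$ exceptions.

**Final check.** If $Q(z)\le b$, then $z$ is balanced. Otherwise, write $z=\sum_i\pi_iy^i$ as a convex combination of the visited positions. Each has $Q(y^i)\le\gamma b$, by the energy bound. Moreover,

$$\sum_i\pi_iQ(y^i)=Q(z)+\frac12\sum_i\pi_i\langle y^i-z,H(y^i-z)\rangle.$$

Some $i$ therefore satisfies $\frac12\langle y^i-z,H(y^i-z)\rangle<-(1-\gamma)b$. Both points $\pm(y^i-z)/2$ lie in $\mathcal B$, and one of them has $Q\le-(1-\gamma)b/4\le-\gamma b$. We find this descent point with $O(n^{1/3})$ more products. ∎

### D. Work per Round

Write $A=VC'V^\top$, where $V$ has $k'=O(n^{1/3}\log n)$ columns. All the powers, products and inverses used in Section C have the form $\lambda I+V_SC''V_S^\top$.

Given the Gram matrix $V_S^\top V_S$, multiplying such matrices reduces to $k'\times k'$ arithmetic. The same holds for inversion, since

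$$(I+V_SC''V_S^\top)^{-1}=I-V_S(I+C''V_S^\top V_S)^{-1}C''V_S^\top.$$

The small inverse takes $O(k'^4)$ operations and depth $O(\log^2k')$ [9]. The Gram matrix, and the diagonals of $X^2$ and $XA_SX$ needed in the test, take $O(nk'^2)$ operations and logarithmic depth. The other operations, including those of Section B, are cheaper. Each round thus has polylogarithmic depth and uses $\tilde O(n^{5/3})$ operations besides its product with $J$.

### E. Proof of Lemma 4

The matrix $M$ acts as $B$ on vectors $(x,x)$ and as $2aI-B$ on vectors $(x,-x)$, so $M\succeq0$. Hence $C+\nu I$ is positive semidefinite with diagonal $\nu$. This gives $|C_{ij}|\le\nu$ and $C\succeq-\nu I$.

In terms of the means $m_i=q_{i,+1}-q_{i,-1}$,

$$\mathcal F=\tfrac12\langle m,Cm\rangle-\langle f,m\rangle+\sum_i\psi(m_i),$$

where the negative entropy $\psi$ is minimal at $0$ and has $\psi''\ge1$. So $\mathcal F$ is strongly convex. Since $\|f\|=\beta\sqrt N$, we have $\Delta\le(\nu/2+\beta)N\le N$. The field is benign. A product with $J$ needs one product with $M$, and hence two with $B$.

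Now let $m$ be the means of a $(\delta,\varepsilon)$-fixed point, and put

$$x=U^\top m/N,\qquad y=\bar c-Mx,\qquad \sigma(y)=U^\top\tanh(Uy)/N.$$

The mean of $T_i(q)$ is $\tanh((f-Cm)_i)$, and $f-Cm=Uy+\nu m$. Pinsker's inequality and the Lipschitz property of $\tanh$ give

$$N^{-1/2}\|m-\tanh(Uy)\|\le\sqrt{2\delta+4\varepsilon}+\nu\le\beta^2.$$

By (6), it follows that $\|x-\sigma(y)\|\le\beta^2$.

We use three properties of $\sigma$:

$$\|\sigma(y)\|\le\|y\|,\qquad \|\sigma(y)-y\|\le3\|y\|^2,\qquad \langle\sigma(y),y\rangle\ge\frac{\|y\|^2}{1+3\|y\|}.\tag{10}$$

The first two follow from (6), together with $|\tanh s|\le|s|$ and $|\tanh s-s|\le s^2$. For the third, take $y\ne0$ and let $s$ be a uniformly random entry of $Uy$. Then $\mathbb Es^2=\|y\|^2$ and $\mathbb E|s|^3\le\sqrt6\|y\|^3$. By Cauchy–Schwarz,

$$\langle\sigma(y),y\rangle=\mathbb E[s\tanh s]\ge\mathbb E\frac{s^2}{1+|s|}\ge\frac{(\mathbb Es^2)^2}{\mathbb Es^2+\mathbb E|s|^3}.$$

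Since $M\succeq0$, we have $\langle x,y\rangle\le\langle x,\bar c\rangle\le\beta(\|y\|+\beta^2)$. Combining this with (10) yields

$$\frac{\|y\|^2}{1+3\|y\|}\le\beta^2\|y\|+\beta\|y\|+\beta^3.$$

If $\|y\|\ge\beta$, the right side is at most $2\beta\|y\|$. As $\beta\le1/18$, we conclude that $\|y\|\le3\beta$ in all cases. Therefore

$$\|(I+M)x-\bar c\|=\|x-y\|\le\beta^2+3\|y\|^2\le28\beta^2.$$

Write $x=(x_1,x_2)$ and project onto the vectors with equal halves. The vector $\hat x=(x_1+x_2)/(\sqrt2\beta)$ satisfies $\|(I+B)\hat x-c\|\le28\beta$. ∎

### F. Proof of Lemma 5

Let $Z$ be a $k\times(k-2)$ standard Gaussian matrix, and put $Y=ZZ^\top$. Let $\Pi$ project onto the two-dimensional kernel of $Y$, and let $Y^+$ be the pseudoinverse. We use two standard facts about Wishart matrices:

$$\Pr[\|Y\|>9k]\le\exp(-k/2),\qquad \mathbb E\operatorname{tr}Y^+=\mathbb E\operatorname{tr}(Z^\top Z)^{-1}=k-2.$$

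**The kernel is hard to find.** We claim that if an algorithm makes $t\le k/2$ products with $Y$ and outputs a unit vector $x$, then

$$\mathbb E\|\Pi x\|^2\le4(t+1)/k.\tag{11}$$

Fix its internal randomness. We may assume that it adaptively chooses orthonormal vectors $v_1,\dots,v_{t+1}$, queries the first $t$, and outputs a vector in the span of all of them. At query $j$, we reveal $Z^\top v_j$ and then $Z(Z^\top v_j)$. Each is a linear measurement of $Z$ determined by the earlier answers.

After $j$ queries, let $V=\operatorname{span}(v_1,\dots,v_j)$ and $V'=Z^\top V$. The answers reveal exactly $Z^\top$ on $V$ and $Z$ on $V'$. Conditionally on them, the block of $Z$ from $V'^\perp$ to $V^\perp$ is therefore a standard Gaussian matrix of size $(k-j)\times(k-2-j)$. Its left kernel is a uniformly random plane in $V^\perp$.

If $Z^\top w=0$, then $Z^\top$ maps the component of $w$ in $V^\perp$ into $V'$. That component thus lies in the random plane. Since $v_{j+1}\in V^\perp$, the norm $\|\Pi v_{j+1}\|$ is at most the length of the projection of $v_{j+1}$ on this plane. Hence

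$$\mathbb E\|\Pi v_{j+1}\|^2\le\frac2{k-j}\le\frac4k.$$

The inequality $\|\Pi x\|^2\le\sum_j\|\Pi v_j\|^2$ now gives (11).

**A fast solver would find the kernel.** Put $c_1=1/25$, $\omega=c_1/1300$ and $C_1=900/\omega$. Suppose that a solver as in the lemma uses at most $c_1k$ products. Let $d=\lfloor c_1k\rfloor$, and let $\pi$ be the polynomial of degree $d$ defined by

$$\pi(9k\sin^2\theta)=\frac{\sin((2d+1)\theta)}{(2d+1)\sin\theta}.$$

It satisfies $\pi(0)=1$, and $\pi(\lambda)^2\le9/(c_1^2k\lambda)$ for $0<\lambda\le9k$.

Draw an independent standard Gaussian vector $\zeta$, and compute $\zeta'=\pi(Y)\zeta$ with $d$ products. Run the solver, for at most $c_1k$ products, on

$$B=(100k/\omega)\,Y,\qquad c=\zeta'/\|\zeta'\|.$$

Output its normalized answer, or any unit vector if this is undefined.

For large $k$, the following four events hold together with probability at least $0.95$:

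$$\|Y\|\le9k,\qquad \operatorname{tr}Y^+\le100k,\qquad \langle\zeta,Y^+\zeta\rangle\le100k,\qquad \|\Pi\zeta\|\ge1/10.$$

The middle two use Markov's inequality, and the last uses $\|\Pi\zeta\|^2\sim\chi^2_2$.

On these events, $\Pi\zeta'=\Pi\zeta$ and $\|\zeta'-\Pi\zeta'\|\le30/c_1$, so $\|\Pi c\|\ge c_1/301$. Also $B\preceq C_1k^2I$, and the nonzero eigenvalues of $B$ are at least $1/\omega$. Hence $\|(I+B)^{-1}-\Pi\|\le\omega$. Whenever the solver succeeds,

$$\|\hat x-\Pi c\|\le2\omega\le\tfrac12\|\Pi c\|,$$

which implies $\|\Pi\hat x\|^2\ge\frac34\|\hat x\|^2$.

Our output $x$ therefore has $\mathbb E\|\Pi x\|^2\ge0.95\cdot\frac23\cdot\frac34>0.47$. We used at most $2c_1k$ products, so (11) bounds the same quantity by $0.32+4/k$. This is a contradiction for large $k$. ∎
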